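# A Short Proof That Smoothing Newton Directions Exist for Monotone Second-Order-Cone Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Fukushima, Luo and Tseng showed that the Newton direction of a smoothed second-order-cone complementarity problem exists and is unique under a rank condition and a monotonicity condition. Their theorem covers the Chen-Mangasarian class and the smoothed Fischer-Burmeister function. We give a short, self-contained proof under the same assumptions. The difficult step in their argument is a matrix inequality for the square root of a sum of Jordan squares. We show that an orthogonal change of the summands reduces this inequality to the convexity of the scalar function $t\mapsto\sqrt{t^2+\gamma^2}$.

## 1 Introduction

Let $\mathcal K^n=\{(x_1,x_2)\in\Re\times\Re^{n-1}\mid \|x_2\|\le x_1\}$ be the *second-order cone* (SOC), with $\mathcal K^1=\Re_+$. Let $\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_m}$, where $n_1+\cdots+n_m=n$. Given $\ell\ge0$ and a continuously differentiable $F:\Re^n\times\Re^n\times\Re^\ell\to\Re^n\times\Re^\ell$, the *second-order-cone complementarity problem* (SOCCP) asks for $(x,y,\zeta)$ with

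$$x\in\mathcal K,\quad y\in\mathcal K,\quad \langle x,y\rangle=0,\quad F(x,y,\zeta)=0. \tag{1.1}$$

A smoothing method replaces the first three conditions by a smooth equation with a parameter $\mu>0$, and applies Newton's method to

$$\phi_\mu(x,y)=0,\qquad F(x,y,\zeta)=0. \tag{1.2}$$

Fukushima, Luo and Tseng [6] extended to this setting the smoothing functions of Chen and Mangasarian [2] and the smoothed Fischer-Burmeister function of Kanzow [7]. For both choices they proved that the Jacobian of (1.2) is invertible at every point where

$$\operatorname{rank}\nabla_\zeta F(x,y,\zeta)=\ell, \tag{1.3}$$

$$\nabla F(x,y,\zeta)^T(u,v,\Delta)=0\quad\Longrightarrow\quad\langle u,v\rangle\ge0 \tag{1.4}$$

[6, Propositions 6.1 and 6.2]. This is the theorem that we reprove, as Proposition 5.1 below.

The Fischer-Burmeister case is the harder one. It rests on the inequality $L_w^2\succ L_x^2+L_y^2$, where $w=(x^2+y^2+2\mu^2e)^{1/2}$ and $L_x$ is the matrix of Jordan multiplication by $x$. In [6, Proposition 3.4] this is proved from a coordinate formula for $w$, a sign analysis, a block computation and a trace estimate. The argument then passes through the monotonicity of the square root and a lemma on the nonsymmetric product $(L_w-L_x)(L_w-L_y)$. The Fischer-Burmeister function has since been studied over general symmetric cones [8, 11], and related Hilbert-Schmidt inequalities for matrices appear in [13]. For linear symmetric cone programs and one member of the Chen-Mangasarian class, a barrier-based proof that the Newton direction is unique is given in [4].

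Our contribution is a new proof of the matrix inequality (Proposition 3.2). Both $x^2+y^2$ and $L_x^2+L_y^2$ are unchanged when the pair $(x,y)$ is rotated, so we may assume $y_1=0$. Then $y^2$ is a multiple of the identity, the matrices $L_w$ and $L_x$ have a common eigenbasis, and only a comparison of eigenvalues remains. We have not found this argument in the literature.

The other ideas come from earlier work, though we prove everything that we use.

- The reduction to the sign of $\langle u,v\rangle$ is that of [6]; see [3] for semidefinite problems.
- The description of Jacobians by divided differences is due, for Jordan algebras, to Korányi [9]; see also Sun and Sun [12]. It replaces the two Schur complement calculations in [6].
- The idea of reading the matrix inequality as a norm bound on $L_w^{-1}[L_x\ \ L_y]$ is one that we recall from the work of Bi, Pan and Chen [1, 10] on the nonsmooth Fischer-Burmeister system. It makes the monotonicity of the square root and the product lemma unnecessary.

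Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\nabla G$ is the transposed Jacobian of $G$. For symmetric matrices, $A\succeq B$ ($A\succ B$) means that $A-B$ is positive semidefinite (definite). For vectors, $x\succeq_{\mathcal K^n}y$ ($x\succ_{\mathcal K^n}y$) means that $x-y$ lies in $\mathcal K^n$ (in its interior). Statement numbers in [6] refer to the preprint of November 1, 2000.

## 2 Jordan Product and Spectral Factorization

We collect the elementary facts that we need; see [5] for background. The *Jordan product* of $x=(x_1,x_2)$ and $y=(y_1,y_2)$ is

$$x\cdot y=(x^Ty,\ y_1x_2+x_1y_2)=L_xy,\qquad L_x=\begin{bmatrix}x_1&x_2^T\\ x_2&x_1I\end{bmatrix}. \tag{2.1}$$

It is bilinear and commutative, with identity $e=(1,0)$. We write $x^2=x\cdot x$. We take $n\ge2$ here and in Section 3, and comment on $n=1$ at the end of that section.

For a unit vector $q\in\Re^{n-1}$, let

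$$c_1=\tfrac12(1,-q),\qquad c_2=\tfrac12(1,q),\qquad N=\{(0,p)\mid p^Tq=0\}.$$

Then $c_1+c_2=e$, and $\Re^n$ is the orthogonal sum of $\Re c_1$, $\Re c_2$ and $N$. Let $D_q(\alpha_1,\alpha_2,\alpha_0)$ be the symmetric matrix that acts on these three subspaces as multiplication by $\alpha_1$, $\alpha_2$ and $\alpha_0$, respectively.

Every $z\in\Re^n$ has a *spectral factorization* $z=\lambda_1c_1+\lambda_2c_2$. To obtain it, choose $q$ with $z_2=\|z_2\|q$, and take the *spectral values* $\lambda_i=z_1+(-1)^i\|z_2\|$. Applying (2.1) to $c_1$, $c_2$ and $(0,p)\in N$ shows that, for all real $\lambda_1,\lambda_2$,

$$z=\lambda_1c_1+\lambda_2c_2\quad\Longrightarrow\quad L_z=D_q\Big(\lambda_1,\lambda_2,\frac{\lambda_1+\lambda_2}{2}\Big),\qquad z^2=\lambda_1^2c_1+\lambda_2^2c_2. \tag{2.2}$$

The vector $z$ lies in $\mathcal K^n$ exactly when $\lambda_1,\lambda_2\ge0$, that is, when $L_z\succeq0$. It lies in the interior exactly when these inequalities are strict. In particular, all squares lie in the convex cone $\mathcal K^n$, and hence so do their sums.

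## 3 Functions of the Spectral Values

A scalar function $\hat g$ defines a vector function $g$ by

$$g(\lambda_1c_1+\lambda_2c_2)=\hat g(\lambda_1)c_1+\hat g(\lambda_2)c_2. \tag{3.1}$$

This does not depend on the representation. If $\lambda_1=\lambda_2$, the right-hand side is $\hat g(\lambda_1)e$. Otherwise $q$ is determined up to a sign, and changing the sign interchanges the two terms. The choice $\hat g(t)=\sqrt t$ defines $z^{1/2}$ for $z\in\mathcal K^n$. By (2.2), this is the only vector in $\mathcal K^n$ whose square is $z$.

The first proposition gives the Jacobian of $g$ in the diagonal form of [9, 12].

**Proposition 3.1** *Let $\hat g$ be continuously differentiable on an open interval. Then $g$ is continuously differentiable on the open set of vectors $z$ whose spectral values $\lambda_1,\lambda_2$ lie in that interval, and*

$$\nabla g(z)=D_q\big(\hat g'(\lambda_1),\hat g'(\lambda_2),a\big),\qquad a=\frac{\hat g(\lambda_2)-\hat g(\lambda_1)}{\lambda_2-\lambda_1}, \tag{3.2}$$

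*where $a=\hat g'(z_1)$ if $z_2=0$. In particular, $\nabla g(z)$ is symmetric, and each of its eigenvalues is a value of $\hat g'$ on $[\lambda_1,\lambda_2]$.*

**Proof.** The last assertion follows from (3.2) and the mean value theorem.

Suppose $z_2\ne0$. Near $z$, the quantities $\lambda_1,\lambda_2,q$ are smooth, so $g$ is continuously differentiable. Moving $z$ along $c_i$ changes only $\lambda_i$, so the derivative maps $c_i$ to $\hat g'(\lambda_i)c_i$. Next, (3.1) can be written as

$$g(z)=\Big(\tfrac12\big(\hat g(\lambda_1)+\hat g(\lambda_2)\big),\ az_2\Big).$$

On the sphere where $z_1$ and $\|z_2\|$ are fixed, $\lambda_1,\lambda_2$ and $a$ are constant. The tangent space of this sphere at $z$ is $N$, so the derivative acts on $N$ as multiplication by $a$. This proves (3.2).

Suppose $z_2=0$, so that $z=z_1e$. Let $h=\eta_1c_1+\eta_2c_2$ be the spectral factorization of a small increment $h$. Since $|\eta_i|\le\sqrt2\|h\|$ and $\|c_i\|=1/\sqrt2$,

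$$g(z+h)-g(z)=\sum_{i=1}^2\big(\hat g(z_1+\eta_i)-\hat g(z_1)\big)c_i=\hat g'(z_1)h+o(\|h\|).$$

Thus (3.2) holds here too. As $z'\to z$, all eigenvalues of the symmetric matrix $\nabla g(z')$ tend to $\hat g'(z_1)$, so $\nabla g$ is continuous at $z$. □

In coordinates, (3.2) is the formula of [6, Proposition 5.2]:

$$\nabla g(z)=\begin{bmatrix}b_+&b_-q^T\\ b_-q&aI+(b_+-a)qq^T\end{bmatrix},\qquad b_\pm=\frac{\hat g'(\lambda_2)\pm\hat g'(\lambda_1)}2.$$

For $\hat g(t)=\sqrt t$ we have $a=1/(\sqrt{\lambda_1}+\sqrt{\lambda_2})$. Comparing (3.2) with (2.2) therefore gives

$$\nabla g(z)=\tfrac12L_w^{-1},\qquad\text{where } z\succ_{\mathcal K^n}0,\quad w=z^{1/2}. \tag{3.3}$$

The next proposition is the key step.

**Proposition 3.2** *Let $x^{(1)},\dots,x^{(k)}\in\Re^n$ and $w=\big(\sum_j(x^{(j)})^2\big)^{1/2}$. Then*

$$L_w^2\ \succeq\ \sum_{j=1}^kL_{x^{(j)}}^2. \tag{3.4}$$

**Proof.** Let $Q$ be an orthogonal $k\times k$ matrix, and replace each $x^{(i)}$ by $\sum_jQ_{ij}x^{(j)}$. By bilinearity and $Q^TQ=I$, this changes neither $\sum_j(x^{(j)})^2$ nor $\sum_jL_{x^{(j)}}^2$. Choose $Q$ to map the vector of first components $(x^{(1)}_1,\dots,x^{(k)}_1)$ onto the first coordinate axis. We may thus assume that $x^{(j)}_1=0$ for all $j\ge2$.

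For $j\ge2$, the spectral values of $x^{(j)}$ are now $\pm\|x^{(j)}\|$. By (2.2),

$$(x^{(j)})^2=\|x^{(j)}\|^2e,\qquad L_{x^{(j)}}^2\preceq\|x^{(j)}\|^2I.$$

Put $\gamma^2=\sum_{j\ge2}\|x^{(j)}\|^2$ and $f(t)=\sqrt{t^2+\gamma^2}$, and write $x^{(1)}=\lambda_1c_1+\lambda_2c_2$. Then $w^2=(x^{(1)})^2+\gamma^2e$, so $w=f(\lambda_1)c_1+f(\lambda_2)c_2$. Since $f$ is convex and nonnegative, (2.2) gives

$$\begin{aligned}
L_w^2&=D_q\Big(f(\lambda_1)^2,\ f(\lambda_2)^2,\ \Big(\frac{f(\lambda_1)+f(\lambda_2)}2\Big)^2\Big)\\
&\succeq D_q\Big(f(\lambda_1)^2,\ f(\lambda_2)^2,\ f\Big(\frac{\lambda_1+\lambda_2}2\Big)^2\Big)
\;=\;L_{x^{(1)}}^2+\gamma^2I\;\succeq\;\sum_{j=1}^kL_{x^{(j)}}^2.\qquad\square
\end{aligned}$$

The proof uses the fact that a vector with zero first component squares to a multiple of $e$. The analogous statement for traceless symmetric matrices fails in order three and higher, so the argument is specific to the SOC.

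When $n=1$, the Jordan product is ordinary multiplication, $L_x=x$ and $g=\hat g$. Then $\nabla g=\hat g'$, (3.3) is immediate, and (3.4) is an equality. The remaining sections therefore apply to every $n\ge1$.

## 4 Differential Properties of the Smoothing Functions

For a single cone $\mathcal K^n$ and $\mu>0$, the *Chen-Mangasarian functions* are

$$\phi_\mu(x,y)=x-\mu g\big((x-y)/\mu\big), \tag{4.1}$$

where $g$ is given by (3.1), and $\hat g:\Re\to\Re$ is continuously differentiable with $0<\hat g'<1$. The class in [6] also requires convexity, nonnegativity and certain limits at $\pm\infty$; we do not use these. The *smoothed Fischer-Burmeister function* is

$$\phi_\mu(x,y)=x+y-w,\qquad w=(x^2+y^2+2\mu^2e)^{1/2}. \tag{4.2}$$

The following proposition isolates the property that the two types share.

**Proposition 4.1** *Let $\mu>0$, and let $\phi_\mu$ be given by (4.1) or (4.2). Then $\phi_\mu$ is continuously differentiable, and $\nabla\phi_\mu(x,y)^T$ equals*

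$$\big[\,I-B\quad B\,\big]\ \text{ with }B=\nabla g\big((x-y)/\mu\big),\qquad\text{or}\qquad\big[\,I-L_w^{-1}L_x\quad I-L_w^{-1}L_y\,\big], \tag{4.3}$$

*respectively. Moreover, for all $x,y,u,v\in\Re^n$,*

$$\nabla\phi_\mu(x,y)^T(u,v)=0,\quad(u,v)\ne0\quad\Longrightarrow\quad\langle u,v\rangle<0. \tag{4.4}$$

**Proof.** The derivative of $x\mapsto x^2$ is $2L_x$, and $x^2+y^2+2\mu^2e\succ_{\mathcal K^n}0$. Hence continuous differentiability and (4.3) follow from Proposition 3.1, (3.3) and the chain rule. Now let $(u,v)$ satisfy the hypothesis of (4.4).

Consider (4.1), and put $d=u-v$. The equation $(I-B)u+Bv=0$ gives $u=Bd$ and $v=-(I-B)d$, so $d\neq0$. By Proposition 3.1, $B$ is symmetric with eigenvalues in $(0,1)$. Therefore

$$\langle u,v\rangle=-d^TB(I-B)d<0.$$

Consider (4.2), and put $T=L_w^{-1}[\,L_x\ \ L_y\,]$. Proposition 3.2, applied to the three vectors $x$, $y$ and $\sqrt2\mu e$, gives $L_x^2+L_y^2\preceq L_w^2-2\mu^2I$. Hence

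$$TT^T=L_w^{-1}(L_x^2+L_y^2)L_w^{-1}\prec I,$$

so $\|T\|<1$. The hypothesis says that $u+v=T(u,v)$. Thus $\|u+v\|^2<\|u\|^2+\|v\|^2$, which means $\langle u,v\rangle<0$. □

## 5 The Newton Direction for SOCCP

We return to the product cone $\mathcal K$. In this section, subscripts on $x,y,u,v$ denote blocks, so that $x=(x_1,\dots,x_m)$ with $x_i\in\Re^{n_i}$. Let

$$\phi_\mu(x,y)=\big(\phi^1_\mu(x_1,y_1),\dots,\phi^m_\mu(x_m,y_m)\big), \tag{5.1}$$

where each $\phi^i_\mu$ is of the form (4.1) or (4.2). The choice may vary from block to block. The next proposition contains Propositions 6.1 and 6.2 of [6].

**Proposition 5.1** *Let $F$ be continuously differentiable, let $\mu>0$, and let $\phi_\mu$ be given by (5.1). At every $(x,y,\zeta)\in\Re^n\times\Re^n\times\Re^\ell$ satisfying (1.3) and (1.4), the Jacobian of the system (1.2),*

$$J_\mu=\begin{bmatrix}\operatorname{diag}\{\nabla_{x_i}\phi^i_\mu(x_i,y_i)^T\}_{i=1}^m&\operatorname{diag}\{\nabla_{y_i}\phi^i_\mu(x_i,y_i)^T\}_{i=1}^m&0\\ \nabla_xF(x,y,\zeta)^T&\nabla_yF(x,y,\zeta)^T&\nabla_\zeta F(x,y,\zeta)^T\end{bmatrix},$$

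*is invertible. Its diagonal blocks in the first row are given by (4.3). Consequently, the Newton direction for (1.2) at that point exists and is unique.*

**Proof.** Let $J_\mu(u,v,\Delta)=0$. The first block row and (4.4) give $\langle u_i,v_i\rangle\le0$ for every $i$, with equality only if $u_i=v_i=0$. The second block row and (1.4) give $\sum_i\langle u_i,v_i\rangle\ge0$. Hence $u=v=0$. The second block row now reads $\nabla_\zeta F(x,y,\zeta)^T\Delta=0$, so $\Delta=0$ by (1.3). Since $J_\mu$ is square, it is invertible. □

## 6 Application to Order Properties of Squares

The proof of the main result is complete. The order properties in [6, Proposition 3.4] are also of independent use, so we note that they follow in full from Proposition 3.2.

**Corollary 6.1** *For $x,y\in\Re^n$ and $w\in\mathcal K^n$,*

$$w^2\succeq_{\mathcal K^n}x^2+y^2\quad\Longrightarrow\quad L_w^2\succeq L_x^2+L_y^2, \tag{6.1}$$

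$$w^2\succeq_{\mathcal K^n}x^2\quad\Longrightarrow\quad w\succeq_{\mathcal K^n}x. \tag{6.2}$$

*Both implications also hold with strict inequalities on both sides.*

**Proof.** For (6.1), let $s=(w^2-x^2-y^2)^{1/2}$. Proposition 3.2 gives $L_w^2-L_x^2-L_y^2\succeq L_s^2\succeq0$. Under the strict hypothesis, $s\succ_{\mathcal K^n}0$, so $L_s^2\succ0$.

For (6.2), we use the standard argument for the matrix square root. Let $\lambda$ be the least eigenvalue of $L_{w-x}$, with unit eigenvector $d$. Then $L_xd=L_wd-\lambda d$, so

$$d^T(L_w^2-L_x^2)d=2\lambda\,d^TL_wd-\lambda^2.$$

By (6.1) with $y=0$, the left-hand side is nonnegative, and it is positive in the strict case. Since $L_w\succeq0$, this forces $\lambda\ge0$, and $\lambda>0$ in the strict case. Hence $w-x$ lies in $\mathcal K^n$, and in its interior in the strict case. □

## References

[1] S. Bi, S. Pan and J.-S. Chen, *Nonsingularity conditions for FB system of nonlinear SDPs*, SIAM J. Optim., 21 (2011), pp. 1392–1417.

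[2] C. Chen and O. L. Mangasarian, *A class of smoothing functions for nonlinear and mixed complementarity problems*, Comput. Optim. Appl., 5 (1996), pp. 97–138.

[3] X. Chen and P. Tseng, *Non-interior continuation methods for solving semidefinite complementarity problems*, Math. Programming, 95 (2003), pp. 431–474.

[4] Y.-H. Dai, R. Diao, X.-W. Liu and R.-J. Zhang, *Polynomial iteration complexity of a path-following smoothing Newton method for symmetric cone programming*, arXiv:2604.04376, 2026.

[5] J. Faraut and A. Korányi, *Analysis on Symmetric Cones*, Oxford University Press, New York, 1994.

[6] M. Fukushima, Z.-Q. Luo and P. Tseng, *Smoothing functions for second-order-cone complementarity problems*, SIAM J. Optim., 12 (2002), pp. 436–460; preprint dated November 1, 2000.

[7] C. Kanzow, *Some noninterior continuation methods for linear complementarity problems*, SIAM J. Matrix Anal. Appl., 17 (1996), pp. 851–868.

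[8] L. Kong, L. Tunçel and N. Xiu, *The Fischer-Burmeister complementarity function on Euclidean Jordan algebras*, Research Report CORR 2007-17, University of Waterloo, 2007, revised 2008.

[9] A. Korányi, *Monotone functions on formally real Jordan algebras*, Math. Ann., 269 (1984), pp. 73–76.

[10] S. Pan, S. Bi and J.-S. Chen, *Nonsingularity conditions for FB system of reformulating nonlinear second-order cone programming*, Abstr. Appl. Anal., 2013, Article ID 602735.

[11] S. Pan, Y.-L. Chang and J.-S. Chen, *Stationary point conditions for the FB merit function associated with symmetric cones*, Oper. Res. Lett., 38 (2010), pp. 372–377.

[12] D. Sun and J. Sun, *Löwner's operator and spectral functions in Euclidean Jordan algebras*, Math. Oper. Res., 33 (2008), pp. 421–445.

[13] *Inequalities for the quadratic symmetric modulus and positive linear maps*, arXiv:2612.47883.
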